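\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand\cC{\mathcal C}
\newcommand\cD{\mathcal D}
\newcommand\cK{\mathcal K}
\newcommand\N{\mathbb N}
\newcommand\R{\mathbb R}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\GHe}{GHe}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}

\title{Necessary and Sufficient Conditions for the Density of Henig Global Proper Efficient Points}
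\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the closed ordering cones of a normed space for which the Henig global proper efficient points of every weakly compact set are norm dense in its efficient set. They are the cones that have a base and whose weakly null sequences are norm null. Neither a separation property nor a bounded base is required, which answers a question of Garc\'ia-Casta\~no and Melguizo-Padial. In reflexive spaces the condition is necessary even if only convex sets are considered. In general, however, convex sets behave better. From Sperner's lemma and Ramsey's theorem we derive an approximation theorem for convex sets in which the cone need only be closed and have a base. It gives norm density for all weakly compact convex subsets of the Lorentz spaces $d(w,1)$, whose cones fail the above condition. It also gives density in the norm of $\ell^q$ for all closed bounded convex subsets of $\ell^p$ when $1<p<q\le\infty$, a statement that is false for $q=p$.
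\end{abstract}

\noindent\textbf{AMS classification:} 90C29; 90C48; 46B40; 46N10.

\section{Introduction}

A notion of proper efficiency is most useful when every efficient point can be approximated by proper ones. Arrow, Barankin and Blackwell \cite{ABB} proved this for compact convex subsets of $\R^n$ and the minimizers of strictly positive functionals. For weakly compact convex subsets of a normed space, norm approximation was obtained by Jahn \cite{Jahn} for Bishop--Phelps cones, by Petschke \cite{Petschke} for cones with a bounded base, and by Gong \cite{Gong} for based cones having the origin as a point of continuity. The last two conditions coincide for closed cones in Banach spaces \cite{Daniilidis}. Related sufficient conditions appear in \cite{BS,NZ}. Without convexity, one works instead with the proper efficient points of Henig \cite{Henig} and their variants. Borwein and Zhuang \cite{BZ} proved norm density for weakly compact sets when the cone has a closed bounded base, and asymptotically compact sets are treated in \cite{GTZ,NG}. Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM} proved existence and density theorems for Henig global proper efficient points of sets that are weakly compact or have a weakly compact section. They assume a strict separation property (SSP) between the cone and all its conic neighbourhoods, and they ask whether it can be weakened \cite[Problem~1]{GM}. Some hypothesis on the cone is needed, since Daniilidis, De Bernardi and Miglierina \cite{DDM} later found a weakly compact convex set for which density fails in $\ell^2$ with its usual order.

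Here we find the exact hypothesis. Density holds for all weakly compact sets if and only if the cone has a base and each of its weakly null sequences is norm null. This covers cones without a bounded base, such as the positive cone of $L^{p,1}[0,1]$. Sufficiency follows the dilating cone scheme of \cite{BZ,Gong}, once it is noticed that only sequences matter. Necessity shows that no further weakening is possible. We then ask whether convexity of the sets allows more cones. In reflexive spaces it does not: the failure found in \cite{DDM} occurs for every closed cone without a bounded base. In other spaces it does. The usual proofs show that the sections of the set by dilating cones shrink in norm to the efficient point. We give a combinatorial argument that finds proper efficient points near it even when the sections do not shrink. As far as we know, this yields the first cones that contain a normalized weakly null sequence and still satisfy the theorem of Arrow, Barankin and Blackwell, in norm, for all weakly compact convex sets.

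Section~\ref{sec:not} fixes the terminology. Section~\ref{sec:cones} studies the sequential condition and the dilating cones that we use. Section~\ref{sec:main} contains an existence theorem, a local approximation theorem and the characterization, Theorem~\ref{thm:main}. Section~\ref{sec:convex} deals with convex sets: Theorem~\ref{thm:reflexive} is the negative result and Theorem~\ref{thm:convex} the positive one. We do not obtain a characterization for convex sets in arbitrary Banach spaces, and we close with that question.

\section{Notation and preliminaries}\label{sec:not}

In all that follows, $X$ is a real normed space with dual $X^*$, closed unit ball $B_X$ and unit sphere $S_X$. Closures and interiors refer to the norm unless we say otherwise. As in \cite{GM}, cones contain the origin and differ from $\{0\}$ and $X$. The letter $\cC$ always denotes the ordering cone, which is convex and pointed. We write
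\[
\cC^*=\{g\in X^*: g\ge0\text{ on }\cC\},\qquad
\cC^\#=\{g\in X^*: g>0\text{ on }\cC\setminus\{0\}\}.
\]
A base of $\cC$ is a convex set $B\subset\cC$ with $0\notin\overline B$ that meets each ray of $\cC$ exactly once. A base exists if and only if $\cC^\#\neq\emptyset$, and $\cC\cap\{f=1\}$ is a base for each $f\in\cC^\#$. If there is a bounded base, separating it from the origin gives $g\in X^*$ such that
\begin{equation}\label{eq:bb}
\|c\|\le g(c)\qquad\text{for all }c\in\cC.
\end{equation}
For $0<\delta<1$, the conic neighbourhood $\cC_\delta$ of \cite{GM} is the cone generated by the set $\{x:\dist(x,\cC\cap S_X)\le\delta\}$. All we need to know about the SSP is that it forces $\cC$ to have a bounded base \cite[Proposition~3.5]{GM}.

Let $x\in A\subset X$. For a convex cone $\cK$, we write $x\in\Min(A,\cK)$ if $(A-x)\cap(-\cK)=\{0\}$. The points of $\Min(A,\cC)$ are called efficient. The point $x$ is Henig global proper efficient, written $x\in\GHe(A,\cC)$, if $x\in\Min(A,\cK)$ for some convex cone $\cK$ with $\cC\setminus\{0\}\subset\inte\cK$. Finally, $x\in\Pos(A,\cC)$ means that some $g\in\cC^\#$ attains its minimum over $A$ at $x$. We record two standard facts.

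\begin{fact}\label{fact:pos}
We have $\Pos(A,\cC)\subset\GHe(A,\cC)\subset\Min(A,\cC)$. The first inclusion is an equality if $A$ is convex.
\end{fact}

\begin{proof}
For the first inclusion take $\cK=\{g>0\}\cup\{0\}$. The second holds because $\cC\subset\cK$. If $A$ is convex and $\cK$ witnesses $x\in\GHe(A,\cC)$, then $A-x$ misses $-\inte\cK$. Separation gives $g\in X^*$ that is nonnegative on $A-x$ and positive on $\inte\cK$.
\end{proof}

\begin{fact}\label{fact:bd}
If $\cC$ is closed and $\dim X\ge2$, then $\cC$ has a nonzero boundary point.
\end{fact}

\begin{proof}
Otherwise $\cC\setminus\{0\}$ would be a nonempty, proper, open and closed subset of the connected space $X\setminus\{0\}$.
\end{proof}

\section{Schur cones and dilating cones}\label{sec:cones}

This section introduces the condition that replaces the SSP and compares it with the existence of a bounded base. For the positive cone of a Banach lattice, the condition is the well-known positive Schur property \cite{Wnuk}.

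\begin{definition}
We call $\cC$ a \emph{Schur cone} if every weakly null sequence in $\cC$ converges to $0$ in norm.
\end{definition}

By \eqref{eq:bb}, a cone with a bounded base is a Schur cone. The converse fails in some classical spaces. The next example is known, and we prove it for completeness.

\begin{example}\label{ex:Lp1}
Let $1<p<\infty$ and $\omega(t)=t^{1/p-1}$. Let $X=L^{p,1}[0,1]$, with norm $\|x\|=\int_0^1x^*\omega$, where $x^*$ is the decreasing rearrangement of $|x|$. The cone of nonnegative functions is a closed Schur cone that has a base but no bounded base.
\end{example}

\begin{proof}
The integral is a strictly positive functional. The constant $1$ is the sum of $n$ indicator functions of norm $pn^{-1/p}$, so \eqref{eq:bb} would give $g(1)\ge pn^{1-1/p}$ for all $n$.

Suppose that $(c_k)$ is weakly null, $c_k\ge0$ and $\|c_k\|>2r>0$. There are $g_k\ge0$, equimeasurable with $\omega$, such that $\int g_kc_k=\|c_k\|$ \cite[Chapter~2]{BeSh}. Since $\int c_k\to0$, we can choose inductively $k_1<k_2<\cdots$ and $0=M_1<M_2<\cdots$ so that $M_j\int c_{k_j}<r$ and
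\[
\int h_jc_{k_j}>r,\qquad\text{where }h_j=g_{k_j}\mathbf 1_{\{M_j<g_{k_j}\le M_{j+1}\}}.
\]
Put $h=\sup_jh_j$. The intervals $(M_j,M_{j+1}]$ are disjoint, so for $s>0$ the measure of $\{h>s\}$ is at most that of $\{\omega>s\}$. By the Hardy--Littlewood inequality, $x\mapsto\int hx$ belongs to $X^*$. It exceeds $r$ at every $c_{k_j}$, a contradiction.
\end{proof}

The Banach spaces that contain such cones are easy to identify.

\begin{proposition}\label{prop:l1}
A Banach space $X$ contains a closed Schur cone with a base and without a bounded base if and only if it contains an isomorphic copy of $\ell^1$.
\end{proposition}

\begin{proof}
In $\ell^1$ take $\cC=\{x:|x(n)|\le nx(1)\text{ for all }n\ge2\}$, the analogue of a cone used in \cite{DDM}. It is closed, the first coordinate is strictly positive on it, and it is a Schur cone by Schur's theorem. It contains $e_1/n\pm e_n$, so \eqref{eq:bb} would give $g(e_1)\ge n$ for all $n\ge2$. These properties are preserved by isomorphic embeddings.

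Now suppose that $X$ contains no copy of $\ell^1$, and let $\cC$ be closed and without a bounded base. Then the identity of $\cC$ is not weak-to-norm continuous at $0$ \cite{Daniilidis}. So for some $r>0$, every convex weak neighbourhood of $0$ contains a point of $\cC$ of norm at least $r$, and hence one of norm $r$. By Kaplansky's theorem \cite{FHHMZ}, $0$ lies in the weak closure of a countable subset of $\cC\cap rS_X$. In a separable Banach space without copies of $\ell^1$, every bounded set is weakly sequentially dense in its weak closure \cite{Rosenthal}. Thus $\cC\cap rS_X$ contains a weakly null sequence, and $\cC$ is not a Schur cone.
\end{proof}

We turn to dilating cones. Whenever $\cC$ has a base, we fix $f\in\cC^\#$ of norm one and set
\[
\cK_\epsilon=\{x\in X:\dist(x,\cC)\le\epsilon f(x)\},\qquad 0<\epsilon<1.
\]
These are a variant of the Henig dilating cones of \cite{BZ}.

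\begin{lemma}\label{lem:K}
Each $\cK_\epsilon$ is a weakly closed convex cone. These cones increase with $\epsilon$, and their intersection is $\overline\cC$. Moreover, $\cK_{\delta/4}\subset\cC_\delta$ for $0<\delta<1$.
\end{lemma}

\begin{proof}
The function $\dist(\cdot,\cC)-\epsilon f$ is continuous and sublinear, and $f\ge0$ on $\cK_\epsilon$ and on $\overline\cC$. This gives all but the last assertion. Let $x\in\cK_{\delta/4}\cap S_X$ and choose $c\in\cC$ with $\|x-c\|\le\delta/2$. Then $|\|c\|-1|\le\delta/2$, so $c\ne0$ and $\|x-c/\|c\|\|\le\delta$. Hence $x\in\cC_\delta$.
\end{proof}

\begin{definition}\label{def:section}
Suppose that $\cC$ has a base. A set $A$ has a \emph{weakly compact section at} $x_0\in A$ if $A\cap(x_0-\cK_\epsilon)$ is weakly compact for some $0<\epsilon<1$.
\end{definition}

\begin{remark}\label{rem:section}
By Lemma~\ref{lem:K}, this holds if $A$ is weakly compact, and also if $A\cap(x_0-\cC_\delta)$ is weakly compact for some $\delta$. So Definition~\ref{def:section} covers both compactness hypotheses of the density theorems in \cite{GM}.
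\end{remark}

\section{Existence and density for arbitrary sets}\label{sec:main}

We first show, by a standard scalarization, that existence requires nothing of the cone except a base.

\begin{theorem}\label{thm:exist}
Suppose that $\cC$ has a base. If $x_0\in A$ and $A\cap(x_0-\cK_\epsilon)$ is weakly compact, then this section contains a point of $\GHe(A,\cC)$.
\end{theorem}

\begin{proof}
The function $\varphi(x)=\dist(-x,\cC)+\epsilon f(x)$ is sublinear and continuous, hence weakly lower semicontinuous, and $\{\varphi\le0\}=-\cK_\epsilon$. So $\varphi(\cdot-x_0)$ attains its minimum over the section at some $x_1$. It is positive on the rest of $A$, so $x_1$ minimizes it over all of $A$.

The set $\cK=\{x:\varphi(-x)<0\}\cup\{0\}$ is a convex cone contained in $\{f\ge0\}$, and its interior contains $\cC\setminus\{0\}$. A point $x\neq x_1$ of $A\cap(x_1-\cK)$ would satisfy
\[
\varphi(x-x_0)\le\varphi(x-x_1)+\varphi(x_1-x_0)<\varphi(x_1-x_0),
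\]
which is impossible. Hence $x_1\in\Min(A,\cK)$.
\end{proof}

The next result describes how the sections at an efficient point shrink.

\begin{proposition}\label{prop:shrink}
Suppose that $\cC$ is closed and has a base, that $\bar x\in\Min(A,\cC)$, and that $A\cap(\bar x-\cK_\epsilon)$ is weakly compact. Put
\begin{equation}\label{eq:W}
W_k=(\bar x-A)\cap\cK_{\epsilon/k},\qquad k\in\N.
\end{equation}
Then the sets $W_k$ are weakly compact and decreasing, and every weak neighbourhood of $0$ contains all but finitely many of them. Moreover, $\sup_{y\in W_k}\dist(y,\cC)\to0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:K}, the $W_k$ are decreasing weakly closed subsets of the weakly compact set $W_1$. Their intersection is $(\bar x-A)\cap\cC=\{0\}$, so the claim on neighbourhoods follows from compactness. Finally, $W_1$ is bounded and $\dist(y,\cC)\le\epsilon\|y\|/k$ on $W_k$.
\end{proof}

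We can now prove a local approximation theorem, in which $A$ may be unbounded.

\begin{theorem}\label{thm:local}
Suppose that $\cC$ is a closed Schur cone with a base. If $\bar x\in\Min(A,\cC)$ and $A$ has a weakly compact section at $\bar x$, then $\bar x\in\overline{\GHe(A,\cC)}$.
\end{theorem}

\begin{proof}
Define $W_k$ by \eqref{eq:W}. Theorem~\ref{thm:exist} gives $y_k\in W_k$ with $\bar x-y_k\in\GHe(A,\cC)$. By Proposition~\ref{prop:shrink}, $(y_k)$ is weakly null and there are $c_k\in\cC$ with $\|y_k-c_k\|\to0$. Then $(c_k)$ is weakly null, hence norm null. Therefore $\|y_k\|\to0$.
\end{proof}

Our main theorem says that these hypotheses on the cone are also necessary.

\begin{theorem}\label{thm:main}
For a closed ordering cone $\cC$ in a normed space $X$, the following conditions are equivalent.
\begin{itemize}
\item[(i)] $\cC$ is a Schur cone and has a base.
\item[(ii)] $\Min(A,\cC)\subset\overline{\GHe(A,\cC)}$ for every weakly compact set $A\subset X$.
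\item[(iii)] The same inclusion holds whenever $A$ consists of a weakly convergent sequence and its limit.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) follows from Theorem~\ref{thm:local} and Remark~\ref{rem:section}, and (ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(i) Taking $A=\{0\}$ and using Fact~\ref{fact:pos}, we get $\cC^\#\ne\emptyset$. So $\cC$ has a base.

Suppose that $\cC$ is not a Schur cone. Then there is a weakly null sequence $(c_k)$ in $\cC\cap S_X$, and $X$ is infinite-dimensional. By Fact~\ref{fact:bd}, there are $u\in\cC\setminus\{0\}$ and $u_n\notin\cC$ with $u_n\to u$. After rescaling, $\|u_n\|\le1/2$ for all $n$. The set $X\setminus\cC$ is weakly open and contains $u_n/n$. Hence we can choose $k_1<k_2<\cdots$ such that
\[
z_n:=\frac{u_n}{n}+c_{k_n}\notin\cC\qquad\text{for all }n.
\]
The sequence $(z_n)$ is weakly null and $\|z_n\|\ge1/2$. Let $A=\{0\}\cup\{-z_n:n\in\N\}$. Then $0\in\Min(A,\cC)$, and $0$ is an isolated point of $A$ for the norm.

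Let $\cK$ be any convex cone with $\cC\setminus\{0\}\subset\inte\cK$. Since $u\in\inte\cK$, we have $u_n\in\cK$ for large $n$. For such $n$, $z_n\in\cK+\cC\subset\cK$, so $0\notin\Min(A,\cK)$. Thus $0\notin\GHe(A,\cC)$. Since $0$ is isolated in $A$, it is not in $\overline{\GHe(A,\cC)}$ either. This contradicts (iii).
\end{proof}

\begin{remark}
Problem~1 of \cite{GM} concerns Theorems~4.2, 4.8 and~4.11 of that paper. By Theorem~\ref{thm:exist} and Lemma~\ref{lem:K}, the SSP can be replaced in the first of them by the existence of a base. By Theorems~\ref{thm:local} and~\ref{thm:main}, it can be replaced in the other two by condition~(i), and in Theorem~4.11 by nothing weaker. Proposition~\ref{prop:l1} gives the comparison with \cite{BZ}: the bounded base assumed there is necessary in Banach spaces without copies of $\ell^1$, while every other Banach space has cones for which density holds without it. For instance, by Example~\ref{ex:Lp1}, density holds for all weakly compact subsets of $L^{p,1}[0,1]$.
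\end{remark}

\section{Density for convex sets}\label{sec:convex}

The set constructed in the proof of Theorem~\ref{thm:main} is not convex. We first show that a convex one exists under a reflexivity assumption. The idea of leaving some coordinate free to increase at every point near the origin is taken from the example in \cite[Proposition~3.7]{DDM}.

\begin{theorem}\label{thm:reflexive}
Let $X$ be a Banach space and let $\cC$ be closed and have a base. Suppose that $\cC$ contains a closed convex cone $\cD$ such that $\cD\cap B_X$ is weakly compact and $\cD$ has no bounded base. Then there is a weakly compact convex set $A$ with $0\in\Min(A,\cC)\setminus\overline{\GHe(A,\cC)}$.
\end{theorem}

\begin{proof}
The set $\cD\cap\{f=1\}$ is unbounded, so there are $c_n\in\cD\cap S_X$ with $f(c_n)\to0$. Every weak cluster point of $(c_n)$ lies in $\cD\cap\ker f=\{0\}$. By weak compactness, $(c_n)$ is weakly null. By the Bessaga--Pe\l czy\'nski selection principle \cite{FHHMZ}, we may assume that it is a basic sequence.

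The support points of a closed convex subset of a Banach space are dense in its boundary \cite{BP}. Together with Fact~\ref{fact:bd}, this gives $u\in\cC\setminus\{0\}$ and $g\in\cC^*\setminus\{0\}$ with $g(u)=0$. Passing to a subsequence, assume that $g(c_n)\le4^{-n}$ for all $n\geq1$. Choose $v\in X$ with $g(v)=2$, and $\rho>0$ with $\rho\|u\|+\rho^2\|v\|\le1/2$.

Let $Q$ be the set of all $(s,t,c)\in\R^2\times B_X$ such that
\[
t\ge0,\qquad t^2\le s\le\rho^2,\qquad c=\sum_na_nc_n\ \text{ with }\ 0\le a_n\le2^ns\ \text{ for all }n.
\]
The coefficient functionals are continuous on the closed span of $(c_n)$. So $Q$ is a closed convex subset of $[0,\rho^2]\times[0,\rho]\times(\cD\cap B_X)$, and
\[
A=\{-(tu-sv+c):(s,t,c)\in Q\}
\]
is convex and weakly compact. On $Q$ we have $g(tu-sv+c)\le-2s+s\sum_n2^{-n}=-s$. Thus $tu-sv+c\in\cC$ forces $s=0$, and then $t=0$ and $c=0$. Hence $0\in\Min(A,\cC)$.

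For $0<t\le\rho$, the nonzero point $-t(u-tv)$ lies in $A$. If $\cK$ is a cone with $u\in\inte\cK$, this point lies in $-\cK$ for small $t$. Hence $0\notin\GHe(A,\cC)$.

Finally, let $x=-(tu-sv+c)$ be a nonzero efficient point of $A$, with $(s,t,c)\in Q$. Then $s>0$. Since $a_n\to0$, we have $a_n<2^ns$ for some $n$. If $\|c\|<1$, then $x-\eta c_n\in A$ for small $\eta>0$, contrary to efficiency. So $\|c\|=1$ and $\|x\|\ge1/2$. Thus every point of $\GHe(A,\cC)$ has norm at least $1/2$.
\end{proof}

In reflexive spaces this gives the converse of Petschke's theorem.

\begin{corollary}\label{cor:reflexive}
Let $X$ be reflexive and $\cC$ closed. Then $\Min(A,\cC)\subset\overline{\Pos(A,\cC)}$ for all closed bounded convex sets $A$ if and only if $\cC$ has a bounded base.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main} and Fact~\ref{fact:pos}. For necessity, the case $A=\{0\}$ shows that $\cC$ has a base, and we apply Theorem~\ref{thm:reflexive} with $\cD=\cC$.
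\end{proof}

Our positive result rests on two technical statements, for which we need some notation. Fix an integer $\nu\ge1$. Let $\Sigma$ be the simplicial complex whose simplices are
\[
\Delta_J=\operatorname{co}\{e_n:n\in J\}\subset\ell^1,\qquad J\subset\N,\quad 1\le\#J\le\nu+1.
\]
Let $|\Sigma|$ be their union, and let $\Sigma^m$ be the $m$th barycentric subdivision of $\Sigma$. For $\xi=\sum_n\xi_ne_n\in|\Sigma|$ and a strictly increasing map $\phi$ into $\N$ whose domain contains $\supp\xi$, put $\phi\xi=\sum_n\xi_ne_{\phi(n)}$. This operation sends vertices of $\Sigma^m$ to vertices of $\Sigma^m$.

The next lemma combines Sperner's lemma with a homogeneity argument of the kind used for the canonical Ramsey theorem of Erd\H os and Rado \cite{ER}.

\begin{lemma}\label{lem:rainbow}
Let $\chi$ be a colouring of the vertices of $\Sigma^m$ by an arbitrary set of colours. Suppose that $\min\supp v$ is bounded on each colour class. Then some simplex of $\Sigma^m$ has $\nu+1$ vertices of pairwise different colours.
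\end{lemma}

\begin{proof}
For $L\subset\N$ with $\#L=2\nu+2$, let $\phi_L\colon\{1,\dots,2\nu+2\}\to L$ be the increasing bijection. The condition $\chi(\phi_Lv)=\chi(\phi_Lv')$ defines an equivalence relation on the finitely many vertices supported in $\{1,\dots,2\nu+2\}$. By Ramsey's theorem, there is an infinite set $M=\{m_1<m_2<\cdots\}$ such that this relation is the same for all such $L\subset M$. It follows that
\begin{equation}\label{eq:hom}
\chi(v)=\chi(v')\iff\chi(\phi v)=\chi(\phi v')
\end{equation}
whenever $v,v'$ are vertices supported in $M$ and $\phi\colon\supp v\cup\supp v'\to M$ is strictly increasing. To see this, complete the domain and the range of $\phi$ to sets of size $2\nu+2$ by adding larger elements of $M$.

Let $I=\{m_1,m_3,\dots,m_{2\nu+1}\}$. We claim that, for each colour $\gamma$ occurring in $\Delta_I$, the supports of the vertices of colour $\gamma$ in $\Delta_I$ have a common element.

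Suppose that this fails for $\gamma$. Take a vertex $v\in\Delta_I$ of colour $\gamma$, with support $J=\{n_1<\dots<n_s\}$. For $L\subset M$ with $\#L=s$, let $v_L$ be the image of $v$ under the increasing bijection $J\to L$. Fix $i\le s$. By assumption, there is a vertex $v'\in\Delta_I$ of colour $\gamma$ with $n_i\notin\supp v'$. Let $\phi\colon I\to M$ send $n_i$ to its successor in $M$ and fix the other elements. It is strictly increasing and $\phi v'=v'$, so \eqref{eq:hom} gives $\chi(\phi v)=\chi(v')=\chi(v)$. Applying \eqref{eq:hom} to the pair $v,\phi v$, we find that $\chi(v_L)=\chi(v_{L'})$ whenever the increasing enumerations of $L,L'\subset M$ differ only in the $i$th term.

This holds for every $i\le s$. Any $L\subset M$ of size $s$ with $\min L>n_s$ is obtained from $J$ by changing one term at a time, from the last to the first. Hence $\chi(v_L)=\gamma$ for all such $L$. This contradicts the hypothesis on colour classes and proves the claim.

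For each colour $\gamma$ occurring in $\Delta_I$, choose a common element $j(\gamma)$. Then $j(\chi(v))\in\supp v$ for every vertex $v\in\Delta_I$, so $j\circ\chi$ is a Sperner labelling of the subdivided simplex $\Delta_I$. By Sperner's lemma, some simplex carries all $\nu+1$ labels. Its vertices have pairwise different colours.
\end{proof}

In the next statement, inequalities in $\ell^\infty(\Gamma)$ are pointwise, and $\sup x$ stands for $\sup_{\gamma\in\Gamma}x(\gamma)$.

\begin{proposition}\label{prop:key}
Let $\Gamma$ be a nonempty set and let $V_1\supset V_2\supset\cdots$ be nonempty bounded convex subsets of $\ell^\infty(\Gamma)$. The following three conditions cannot all hold.
\begin{itemize}
\item[(a)] $N(\tau):=\sup_{x\in V_1}\#\{\gamma:|x(\gamma)|>\tau\}$ is finite for every $\tau>0$.
\item[(b)] For every $\gamma\in\Gamma$ there is $k$ such that $x(\gamma)\le2$ for all $x\in V_k$.
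\item[(c)] For every $k$, $x\in V_k$ and $\eta>0$ there is $y\in V_k$ with $y\ge x-\eta$ and $\sup y>4$.
\end{itemize}
\end{proposition}

\begin{proof}
Assume all three. We work with the complex $\Sigma$ of dimension $\nu=N(1)$, which is at least $1$ by (c). Put
\[
\tau=\frac1{4(\nu+1)},\qquad N=N(\tau),\qquad R=\sup_{x\in V_1}\|x\|_\infty .
\]
Choose $l\in\N$ with $l\tau>2NR$, and then $\eta>0$ with $(4N+2)\eta\le\tau$ and $2l\eta\le1$.

\emph{Step 1: admissible maps.} Call $h\colon|\Sigma|\to V_1$ admissible if it is affine on each simplex of some $\Sigma^m$ and $h(\Delta_J)\subset V_{\min J}$ for all $J$. Suppose that a point $y_v\in V_{\min\supp v}$ is given for each vertex $v$ of $\Sigma^m$. Since the $V_k$ are convex and decreasing, the piecewise affine extension of $v\mapsto y_v$ is admissible. In particular, an admissible map $h_0$ exists.

If $h$ is affine on a simplex $\sigma$ of dimension at most $\nu$, then each simplex of the barycentric subdivision of $\sigma$ has an image of diameter at most $\frac{\nu}{\nu+1}\operatorname{diam}h(\sigma)$. As $V_1$ is bounded, the images of the simplices of $\Sigma^m$ under a given admissible map have uniformly small diameter when $m$ is large.

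\emph{Step 2: raising an admissible map.} Let $\psi(t)=\operatorname{sign}(t)\max\{|t|-\tau,0\}$. This function is nondecreasing and $1$-Lipschitz, and $|\psi(t)-t|\le\tau$. For $x\in V_1$ put $\Phi(x)=\sum_\gamma\psi(x(\gamma))$. At most $N$ terms are nonzero, so $|\Phi(x)|\le NR$. We show that for each admissible $h$ there is an admissible $h'$ such that, for all $\xi\in|\Sigma|$,
\begin{align}
&h'(\xi)\ge h(\xi)-2\eta,\label{eq:mono}\\
&\Phi(h'(\xi))\ge\Phi(h(\xi))+\tau\quad\text{if }\sup h(\xi)\le3.\label{eq:gain}
\end{align}

Choose $m$ so that $h$ is affine on each simplex of $\Sigma^m$ and maps it to a set of diameter at most $\eta$. By (c), for each vertex $v$ of $\Sigma^m$ there is $y_v\in V_{\min\supp v}$ with $y_v\ge h(v)-\eta$ and $\sup y_v>4$. Let $h'$ be the piecewise affine extension of $v\mapsto y_v$.

Write $\xi=\sum_v\lambda_vv$ as a convex combination of the vertices of a simplex of $\Sigma^m$. Each of these vertices satisfies $y_v\ge h(\xi)-2\eta$, which proves \eqref{eq:mono}. Now let $\sup h(\xi)\le3$. Pick $v_0$ with $\lambda_{v_0}\ge1/(\nu+1)=4\tau$, and $\gamma_0$ with $y_{v_0}(\gamma_0)>4$. Then
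\[
h'(\xi)(\gamma_0)-h(\xi)(\gamma_0)\ge\lambda_{v_0}-2\eta\ge4\tau-2\eta .
\]
So the index $\gamma_0$ contributes at least $2\tau-2\eta$ to $\Phi(h'(\xi))-\Phi(h(\xi))$. At most $2N$ other indices contribute, and by \eqref{eq:mono} each contributes at least $-2\eta$. The total is at least $2\tau-(4N+2)\eta\ge\tau$, which proves \eqref{eq:gain}.

\emph{Step 3: iteration and colouring.} Define $h_{i+1}=h_i'$ for $0\le i<l$, and let $\xi\in|\Sigma|$. Since $l\tau>2NR$, the increase in \eqref{eq:gain} cannot occur $l$ times. So $\sup h_i(\xi)>3$ for some $i<l$, and \eqref{eq:mono} gives $\sup h_l(\xi)>3-2l\eta\ge2$.

Choose $m$ so that $h_l$ maps each simplex of $\Sigma^m$ to a set of diameter at most $1$. Give each vertex $v$ of $\Sigma^m$ a colour $\chi(v)\in\Gamma$ with $h_l(v)(\chi(v))>2$. Since $h_l(v)\in V_{\min\supp v}$, condition (b) shows that $\min\supp v$ is bounded on each colour class. By Lemma~\ref{lem:rainbow}, some simplex has $\nu+1$ different colours. At any point $\xi$ of that simplex, $h_l(\xi)$ exceeds $1$ at each of these $\nu+1$ indices. This contradicts $\nu=N(1)$.
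\end{proof}

We come to the approximation theorem for convex sets. The cone is no longer assumed to be a Schur cone.

\begin{theorem}\label{thm:convex}
Suppose that $\cC$ is closed and has a base. Let $A$ be convex, let $\bar x\in\Min(A,\cC)$, and let $T=A\cap(\bar x-\cK_\epsilon)$ be weakly compact for some $\epsilon$. Let $F\subset\cC^*$ be a nonempty bounded set such that
\begin{equation}\label{eq:count}
\sup_{x\in T}\#\{g\in F:|g(x)|>\tau\}<\infty\qquad\text{for every }\tau>0.
\end{equation}
Then there is a sequence $(x_k)$ in $\Pos(A,\cC)$ that converges weakly to $\bar x$ and satisfies
\[
\sup_{g\in F}|g(x_k-\bar x)|\to0\qquad\text{and}\qquad\dist(\bar x-x_k,\cC)\to0.
\]
\end{theorem}

\begin{proof}
We may assume that $F\subset B_{X^*}$. Since $F\subset\cC^*$, we then have
\begin{equation}\label{eq:lower}
g(z)\ge-\dist(z,\cC)\qquad\text{for all }g\in F,\ z\in X.
\end{equation}
The sets $W_k$ defined by \eqref{eq:W} are convex and contain $0$. We claim that for every $j\in\N$ there is $y_j\in W_j$ with
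\[
\bar x-y_j\in\GHe(A,\cC)\qquad\text{and}\qquad\sup_{g\in F}g(y_j)\le1/j.
\]

Suppose that this fails for some $j$. Define $S\colon X\to\ell^\infty(F)$ by $Sy=(4j\,g(y))_{g\in F}$, and put $V_k=S(W_{j+k})$. We check the three conditions of Proposition~\ref{prop:key}. Condition (a) follows from \eqref{eq:count}, because $W_1=\bar x-T$ and $\bar x\in T$. Condition (b) follows from Proposition~\ref{prop:shrink}.

For (c), let $z\in W_{j+k}$ and $0<\alpha\le\epsilon/(j+k)$. Then $\bar x-z\in A$ and $z+\cK_\alpha\subset\cK_{\epsilon/(j+k)}$. Therefore
\[
A\cap(\bar x-z-\cK_\alpha)=\bar x-\bigl(W_{j+k}\cap(z+\cK_\alpha)\bigr),
\]
and this set is weakly compact. By Theorem~\ref{thm:exist}, there is $y\in W_{j+k}\cap(z+\cK_\alpha)$ with $\bar x-y\in\GHe(A,\cC)$. Since $y\in W_j$ and the claim fails for $j$, we have $\sup Sy>4$. By \eqref{eq:lower}, every $g\in F$ satisfies
\[
g(y-z)\ge-\alpha f(y-z)\ge-\alpha\operatorname{diam}W_1 .
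\]
As $\alpha$ can be taken arbitrarily small, (c) holds. This contradicts Proposition~\ref{prop:key} and proves the claim.

Put $x_j=\bar x-y_j$. By Fact~\ref{fact:pos}, $x_j\in\Pos(A,\cC)$. By Proposition~\ref{prop:shrink}, $(y_j)$ is weakly null and $\dist(y_j,\cC)\to0$. Finally, $-\dist(y_j,\cC)\le g(y_j)\le1/j$ for all $g\in F$.
\end{proof}

We apply this to sequence spaces ordered by the cone $\cC$ of nonnegative sequences, taking for $F$ the set of coordinate functionals. In the spaces below, $\cC$ is closed and $x\mapsto\sum_n2^{-n}x(n)$ belongs to $\cC^\#$.

\begin{corollary}\label{cor:lp}
Let $1<p<\infty$ and $p\le q\le\infty$. The set $\Pos(A,\cC)$ is $\|\cdot\|_q$-dense in $\Min(A,\cC)$ for every closed bounded convex set $A\subset\ell^p$ if and only if $q>p$.
\end{corollary}

\begin{proof}
Such a set $A$ is weakly compact. A vector $x$ has at most $(\|x\|_p/\tau)^p$ coordinates of modulus greater than $\tau$, so \eqref{eq:count} holds. Theorem~\ref{thm:convex} gives the case $q=\infty$. The case $p<q<\infty$ follows from $\|y\|_q\le\|y\|_p^{p/q}\|y\|_\infty^{1-p/q}$. For $q=p$, density fails by Corollary~\ref{cor:reflexive}: the unit vectors are weakly null, so $\cC$ has no bounded base.
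\end{proof}

Now let $1=w_1\ge w_2\ge\cdots>0$, with $w_n\to0$ and $\sum_nw_n=\infty$. The Lorentz space $d(w,1)$ consists of the sequences $x$ for which
\[
\|x\|=\sup\Bigl\{\sum_{i\in E}w_i|x(\pi(i))|:E\subset\N\text{ finite},\ \pi\colon E\to\N\text{ injective}\Bigr\}
\]
is finite. The weights $w_n=n^{1/p-1}$ give the spaces $\ell^{p,1}$, $1<p<\infty$.

\begin{corollary}\label{cor:lorentz}
In $d(w,1)$, the inclusion $\Min(A,\cC)\subset\overline{\GHe(A,\cC)}$ holds for every weakly compact convex set $A$, and it fails for some weakly compact set.
\end{corollary}

\begin{proof}
A sum of $n$ distinct unit vectors has norm $w_1+\dots+w_n=o(n)$. So $(e_n)$ is weakly null and $\cC$ is not a Schur cone. The second assertion now follows from Theorem~\ref{thm:main}.

Let $A$ be convex and weakly compact, and let $\bar x\in\Min(A,\cC)$. A vector with $n$ coordinates of modulus greater than $\tau$ has norm at least $\tau(w_1+\dots+w_n)$, so \eqref{eq:count} holds. Take $(x_k)$ from Theorem~\ref{thm:convex}, and $c_k\in\cC$ with $\|\bar x-x_k-c_k\|\to0$. Then $(c_k)$ is weakly null and $\|c_k\|_\infty\to0$. It suffices to show that $\|c_k\|\to0$, which is a standard gliding hump argument.

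Otherwise, we may assume that $\|c_k\|>2r>0$ for all $k$. We build an injection $\pi$ in stages, starting from the empty map. Suppose that $\pi$ is defined on a finite set $E$. Choose a new index $k$ with $2(\#E)\|c_k\|_\infty\le r$. Choose a finite set $E'$ and an injection $\sigma\colon E'\to\N$ with $\sum_{i\in E'}w_ic_k(\sigma(i))>2r$. Delete from $E'$ all $i$ with $i\in E$ or $\sigma(i)\in\pi(E)$. At most $2\#E$ terms are lost, so the remaining sum exceeds $r$. Extend $\pi$ by $\sigma$ on the remaining indices.

In the end, $\pi$ is an injection of a set $E_\infty\subset\N$ into $\N$. The functional $x\mapsto\sum_{i\in E_\infty}w_ix(\pi(i))$ has norm at most one. Since $c_k\ge0$, it exceeds $r$ at each of the infinitely many chosen $c_k$, a contradiction.
\end{proof}

The role of convexity can be seen in a single set.

\begin{example}\label{ex:hull}
In $d(w,1)$, let $z_n=-n^{-2}e_1+n^{-1}e_2+e_n$ for $n\ge3$. Put $A_0=\{0\}\cup\{-z_n:n\ge3\}$ and $A=\overline{\operatorname{co}}(A_0)$. Both sets are weakly compact and have $0$ as an efficient point. The origin lies in $\overline{\GHe(A,\cC)}$ but not in $\overline{\GHe(A_0,\cC)}$.
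\end{example}

\begin{proof}
Since $(z_n)$ is weakly null, both sets are weakly compact and
\[
A=\Bigl\{-\sum_n\lambda_nz_n:\lambda_n\ge0,\ \sum_n\lambda_n\le1\Bigr\}.
\]
Every nonzero point of $A$ has a positive first coordinate, so $0$ is efficient in both sets. Corollary~\ref{cor:lorentz} applies to $A$. For $A_0$, note that $\|z_n\|\ge1$ and repeat the last paragraph of the proof of Theorem~\ref{thm:main} with $u=e_2$ and $u_n=e_2-e_1/n$.
\end{proof}

\begin{remark}
The criteria collected in \cite[Corollary~2.4]{DDM} require that the cone have a bounded base or that the efficient point be a point of weak-to-norm continuity of the set. Neither holds for the set $A$ of Example~\ref{ex:hull}. In fact, if $\cK$ is any convex cone with $\cC\setminus\{0\}\subset\inte\cK$, then $A\cap(-\cK)$ contains $-z_n$ for all large $n$. So no family of dilating cones has sections that shrink to $0$ in norm.
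\end{remark}

Theorem~\ref{thm:main} settles the density question for arbitrary weakly compact sets. For convex sets, Theorems~\ref{thm:reflexive} and~\ref{thm:convex} leave a gap, because a weakly compact subset of $c_0$ need not satisfy \eqref{eq:count}.

\begin{problem}
Which closed cones in a Banach space satisfy $\Min(A,\cC)\subset\overline{\Pos(A,\cC)}$ for every weakly compact convex set $A$? Is the positive cone of $c_0$ one of them?
\end{problem}

\end{document}
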